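\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\Span}{\operatorname{Span}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\K}{\mathcal{K}}

\title{The Short-Term Recurrence of Anderson Acceleration\\ without Krylov Subspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Anderson Acceleration with Truncated Gram-Schmidt (AATGS) orthogonalizes each new residual difference against a few of its predecessors. Tang, Xu, He, Saad, and Xi proved that on symmetric linear problems the Gram-Schmidt coefficients form a matrix of bandwidth three, so that a window of size three reproduces the full-depth method. Their proof, like the earlier one for positive definite matrices, first identifies the search space with a Krylov subspace. We show that this stage can be omitted. Each Gram-Schmidt vector is a multiple of the difference of two consecutive least-squares residuals, and the theorem then follows from one inner product. The proof allows variable mixing parameters and any real symmetric matrix, even a singular one.
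\end{abstract}

\section{Introduction and Motivation}

Anderson Acceleration (AA) \cite{Anderson} seeks a zero of a mapping $f:\mathbb{R}^n\to\mathbb{R}^n$ by recombining past iterates. Write $f_j=f(x_j)$, $\Delta x_j=x_{j+1}-x_j$, $\Delta f_j=f_{j+1}-f_j$, and
\[
\X_j=[\Delta x_0,\dots,\Delta x_{j-1}],\qquad \F_j=[\Delta f_0,\dots,\Delta f_{j-1}].
\]
Given $x_0$ and real mixing parameters $\beta_j$, the full-depth method AA($\infty$) takes $x_1=x_0+\beta_0f_0$ and then
\begin{equation}\label{eq:AA}
x_{j+1}=(x_j-\X_j\gamma_j)+\beta_j(f_j-\F_j\gamma_j),\qquad
\gamma_j=\operatorname*{argmin}_{\gamma}\|f_j-\F_j\gamma\|_2 .
\end{equation}
Its storage grows with $j$. The variant AATGS($m$) of Tang, Xu, He, Saad, and Xi \cite{TXHSX} applies the Gram-Schmidt process to the vectors $\Delta f_j$ and keeps only the last $m$ results. The main theorem of that paper \cite[Theorem~2.5 and Corollary~2.6]{TXHSX} concerns $f(x)=b-Ax$ with $A$ symmetric and nonsingular. It says that the triangular factor in the QR factorization $\F_j=Q_jS_j$ has at most three nonzero diagonals, and that AATGS(3) has the same iterates as the full-depth method.

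Earlier work on linear problems starts by showing that the columns of $\X_j$ span the Krylov subspace $\K_j=\Span\{f_0,Af_0,\dots,A^{j-1}f_0\}$. Walker and Ni \cite{WalkerNi} related AA($\infty$) to GMRES in this way. The same route is taken by Potra and Engler \cite{PotraEngler} for arbitrary nonzero mixing parameters, and by Bucci and Durastante \cite{BucciDurastante} for sketched AA. A short-term recurrence for symmetric positive definite $A$ was found by Wei, Bao, and Liu \cite{WBL}. The shortest derivation we know of is that of Wei, Bao, Liu, and Yang \cite[Proposition~6.1]{WBLY}, which is also stated for positive definite $A$ and rests on the Krylov description in their Proposition~4.1. The proof in \cite{TXHSX}, presented again in the survey \cite[Section~6.7.4]{SaadActa}, covers indefinite matrices. In both proofs, most of the work is spent on the Krylov description, from which one reads off how $A$ acts on the columns $q_i$ of $Q_j$.

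The goal of this paper is to prove the theorem without that description. The idea is easiest to see when $\beta_j=\beta$ is constant. Let $G=I-\beta A$, and let $\bar f_j=f_j-\F_j\gamma_j$ be the least-squares residual, so that $f_{j+1}=G\bar f_j$. Since $\bar f_j$ is what remains of $f_0$ after its components along $q_1,\dots,q_j$ are removed, we have $\bar f_j-\bar f_{j-1}=-c_jq_j$ for a scalar $c_j$. Hence $\Delta f_j=-c_jGq_j$. This shows that $c_j\neq0$ whenever $\Delta f_j\ne0$ and, because $G$ is symmetric, that
\[
c_i\,(\Delta f_j,q_i)=c_j\,(\Delta f_i,q_j).
\]
The right-hand side vanishes for $j>i+1$. Thus the zeros above the band of the triangular factor are mirror images of the zeros below its diagonal.

The device of writing a vector as a difference of consecutive residuals is borrowed from the classical derivations of the conjugate gradient and conjugate residual methods \cite{HestenesStiefel,Stiefel}, where it is built into the update formula. The vectors $\bar f_j$ also play the leading role in the CROP reformulation of AA; see \cite{WanMiedlar}. Our contribution is the observation that this device applies directly to AATGS and replaces the Krylov analysis.

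Section~\ref{sec:main} recalls the algorithm and gives the complete proof for variable $\beta_j$, using only the basic properties of the Gram-Schmidt process. Section~\ref{sec:gmres}, which the proof does not need, recovers the other full-depth results of \cite{TXHSX}. Section~\ref{sec:conclusion} concludes. Arithmetic is exact throughout, and $(\cdot,\cdot)$ is the Euclidean inner product.

\section{AATGS and Its Short-Term Recurrence}\label{sec:main}

\subsection{The algorithm AATGS($m$)}

The following is \cite[Algorithm~2.1]{TXHSX}, with the breakdown test made explicit.

\medskip
\noindent\textbf{Algorithm AATGS($m$).} Set $x_1=x_0+\beta_0f_0$. For $j=1,2,\dots$, put $j_m=\max\{0,j-m\}$ and carry out step $j$:
\begin{enumerate}
\item $u:=\Delta x_{j-1}$, \ $q:=\Delta f_{j-1}$.
\item For $i=j_m+1,\dots,j-1$: \ $s_{ij}:=(q,q_i)$, \ $u:=u-s_{ij}u_i$, \ $q:=q-s_{ij}q_i$.
\item $s_{jj}:=\|q\|_2$. If $s_{jj}=0$, stop (breakdown). Otherwise $u_j:=u/s_{jj}$, \ $q_j:=q/s_{jj}$.
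\item $U_j:=[u_{j_m+1},\dots,u_j]$, \ $Q_j:=[q_{j_m+1},\dots,q_j]$, \ $\theta_j:=Q_j^Tf_j$.
\item $\bar x_j:=x_j-U_j\theta_j$, \ $\bar f_j:=f_j-Q_j\theta_j$, \ $x_{j+1}:=\bar x_j+\beta_j\bar f_j$.
\end{enumerate}

Unless stated otherwise, we take $m=\infty$ and assume that steps $1,\dots,k$ are completed without breakdown, where $k\ge0$. Step $k+1$ may break down. Lines 1--3 are then the ordinary Gram-Schmidt process. So $q_1,\dots,q_k$ are orthonormal, $s_{ij}=(\Delta f_{j-1},q_i)$ for $i<j\le k+1$, and
\[
V_j:=\Span\{q_1,\dots,q_j\}=\Span\{\Delta f_0,\dots,\Delta f_{j-1}\}\qquad(0\le j\le k),
\]
with $V_0=\{0\}$. The absence of breakdown means that $\Delta f_i\notin V_i$ for $0\le i<k$.

For $1\le j\le k$, the coefficients computed in steps $1,\dots,j$ form an invertible upper triangular matrix $S_j$ with $\F_j=Q_jS_j$ and $\X_j=U_jS_j$. Therefore $\gamma_j=S_j^{-1}\theta_j$ in \eqref{eq:AA}, and AATGS($\infty$) has the iterates of AA($\infty$).

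\subsection{Least-squares residuals of AATGS($\infty$)}

From now on $f(x)=b-Ax$, where $A$ is any real square matrix. Put $\bar x_0=x_0$ and $\bar f_0=f_0$. We need two standard formulas (compare \cite[equations (4.9) and (4.11)]{PotraEngler}).

The pair in Line~1 satisfies $q=-Au$, and Lines 2--3 only form linear combinations of such pairs. Hence $Q_j=-AU_j$, so $\bar f_j=b-A\bar x_j$ and
\begin{equation}\label{eq:step}
f_{j+1}=(I-\beta_jA)\bar f_j\qquad(0\le j\le k).
\end{equation}
Next, $\bar f_j$ is the component of $f_j$ orthogonal to $V_j$. As $f_j-f_0\in V_j$, it is also the component of $f_0$ orthogonal to $V_j$:
\begin{equation}\label{eq:proj}
\bar f_j=f_0-\sum_{i=1}^{j}c_iq_i,\qquad c_i:=(f_0,q_i)\qquad(0\le j\le k).
\end{equation}
Our only lemma is a rearrangement of \eqref{eq:step}.

\begin{lemma}\label{lem:main}
For $0\le i<k$, the vector $A\bar f_i$ lies in $V_{i+1}$ but not in $V_i$.
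\end{lemma}

\begin{proof}
By \eqref{eq:step}, $\beta_iA\bar f_i=(\bar f_i-f_i)-\Delta f_i$. Here $\bar f_i-f_i\in V_i$ and $\Delta f_i\in V_{i+1}\setminus V_i$. So $\beta_iA\bar f_i\in V_{i+1}\setminus V_i$. In particular $\beta_i\ne0$, and we may divide by it.
\end{proof}

An instance of this fact occurs in the proof of \cite[Theorem~5.1]{PotraEngler}, where it is deduced from the Krylov description.

\subsection{The short-term recurrence for symmetric matrices}

We can now prove Lemma~2.4 and Theorem~2.5 of \cite{TXHSX} together.

\begin{theorem}\label{thm:main}
Let $f(x)=b-Ax$ with $A$ real and symmetric, and suppose that AATGS($\infty$) completes steps $1,\dots,k$. Then, for every $j\le k+1$,
\[
(f_j,q_i)=0\quad\text{if } 1\le i\le j-2,
\qquad\qquad
s_{ij}=0\quad\text{if } 1\le i\le j-3.
\]
In particular, only the last two entries of each $\theta_j$ can be nonzero, and $S_k$ is banded with bandwidth~$3$.
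\end{theorem}

\begin{proof}
Let $1\le i<j\le k$. By \eqref{eq:proj}, $c_iq_i=\bar f_{i-1}-\bar f_i$. By Lemma~\ref{lem:main}, $V_i$ contains $A\bar f_{i-1}$ but not $A\bar f_i$, so $c_i\neq0$. Now \eqref{eq:step} and the symmetry of $A$ give
\begin{equation}\label{eq:key}
c_i\,(f_{j+1},q_i)=\bigl(\bar f_j,\;c_iq_i-\beta_jA\bar f_{i-1}+\beta_jA\bar f_i\bigr)=0,
\end{equation}
because $q_i$, $A\bar f_{i-1}$, and $A\bar f_i$ all lie in $V_j$, while $\bar f_j\perp V_j$. This is the first assertion, with $j+1$ in place of $j$. The second follows from the first, since $s_{ij}=(f_j,q_i)-(f_{j-1},q_i)$.
\end{proof}

A window of size three therefore discards only terms that are zero, which gives \cite[Corollary~2.6]{TXHSX}.

\begin{corollary}\label{cor:main}
Let $f(x)=b-Ax$ with $A$ real and symmetric, and let $m\ge3$. Given the same $x_0$ and the same parameters $\beta_j$, AATGS($m$) and AATGS($\infty$) produce the same vectors $u_j,q_j,x_{j+1}$. If one of them breaks down, the other does so at the same step.
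\end{corollary}

\begin{proof}
Suppose that the two runs agree up to the start of step $j$, as they do for $j=1$. In step $j$, the truncated run differs only by leaving out the indices $i\le j-m$ in Lines 2, 4, and 5. In the full run these indices have the coefficients $s_{ij}$ and $(f_j,q_i)$, which vanish by Theorem~\ref{thm:main} with $k=j-1$. So step $j$ has the same outcome in both runs.
\end{proof}

Symmetry was used only in \eqref{eq:key}, to express $(I-\beta_jA)^Tc_iq_i$ as a combination of $q_i$, $A\bar f_{i-1}$, and $A\bar f_i$. This is equally possible when $A^T=2I-A$. Theorem~\ref{thm:main} and Corollary~\ref{cor:main} thus also hold when $A$ is the identity plus a skew-symmetric matrix, a case mentioned without proof in \cite[Section~2.3]{TXHSX}.

\section{Relation to GMRES and Convergence}\label{sec:gmres}

The Krylov description is still the natural way to obtain a convergence rate. For completeness we derive it from Lemma~\ref{lem:main}, and so recover \cite[Lemma~2.1, Theorem~2.2, and Proposition~2.3]{TXHSX}.

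\begin{proposition}\label{prop:gmres}
Let $A$ be nonsingular, not necessarily symmetric, and let $1\le j\le k$. The columns of $U_j$ are a basis of $\K_j$, and $\bar x_j$ minimizes $\|b-Ax\|_2$ over $x_\ell+\K_j$ for each $0\le\ell\le j$. Thus $\bar x_j$ is the $j$-th GMRES iterate, and $x_{j+1}=\bar x_j+\beta_j(b-A\bar x_j)$.
\end{proposition}

\begin{proof}
Lemma~\ref{lem:main} gives $V_1=\Span\{Af_0\}$ and, for $1\le i<k$,
\[
c_iAq_i=A\bar f_{i-1}-A\bar f_i\in V_{i+1}\setminus V_i .
\]
So $V_{i+1}$ is obtained from $V_i$ by adjoining $Aq_i$. It follows that $V_{i+1}=V_1+AV_i$, and by iteration $V_j=A\K_j$. The first claim now follows from $Q_j=-AU_j$. Since $A(x_\ell-\bar x_j)=\bar f_j-f_\ell\in V_j$, we have $x_\ell+\K_j=\bar x_j+\K_j$. The residuals on this affine space form the set $\bar f_j+V_j$, whose shortest element is $\bar f_j$.
\end{proof}

Finally, let $A$ be symmetric positive definite with condition number $\kappa$, and put $\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. The classical Chebyshev estimate \cite[Section~6.11]{SaadBook} provides a polynomial $p$ of degree at most $j$ with $p(0)=1$ and $\|p(A)\|_2\le2\rho^j$. The vector $p(A)f_0$ is the residual of a point of $x_0+\K_j$, so \eqref{eq:step} and Proposition~\ref{prop:gmres} give
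\[
\|f_{j+1}\|_2\le 2\,\|I-\beta_jA\|_2\,\rho^j\,\|f_0\|_2\qquad(1\le j\le k).
\]
For constant $\beta_j$ this is \cite[Theorem~2.7]{TXHSX}, and this last deduction is the same as the one given there.

\section{Conclusion}\label{sec:conclusion}

The short-term recurrence of AATGS comes from two facts that can be read off the algorithm: $q_i$ is a multiple of $\bar f_{i-1}-\bar f_i$, and $A\bar f_i$ lies in the span of $q_1,\dots,q_{i+1}$. Symmetry combines them in the single inner product \eqref{eq:key}. The induction that places the search directions in a Krylov subspace is no longer needed. Neither is the dimension count showing that they span it, nor the transfer of this information from the $u_i$ to the $q_i$. The resulting proof assumes neither definiteness nor invertibility, and it covers every step up to and including a breakdown.

\end{document}
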